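# ONE BIT PER ATOM: THE MINIMAX MEMORY-ERROR TRADEOFF FOR CONTINUAL FORECASTING UNDER ARBITRARY LIPSCHITZ DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forecaster that freezes one expert per regime never forgets, but it may be spending its memory badly. A recent covering analysis shows that this strategy has the optimal exponent when all regimes are translations of one law, given a suitable codebook and a restricted range of budgets. We determine the minimax error when regimes may also change shape. The conditions may form any metric space, the forecast laws may range over any bounded family defined by convex moment constraints, and the drift may be any Lipschitz map between the two. At every budget of $M$ bits, the optimal $W_2$ error is of the order of the best split $kn\le M$ between two terms: the $k$-center radius of the conditions and the $n$-atom quantization error of the laws. A one-pass learner that never overwrites anything attains it. The constants are absolute for a single tail constraint, and the two sides differ by $O(d^{3/2})$ for arbitrary constraints in $\mathbb R^d$. For a $D$-dimensional condition space, a bounded moment of any order above two gives the rate $M^{-1/(D+d)}$, while a second-moment bound alone gives no decay. For translations we obtain the exact order $\min\{1,(d/M)^{1/D}\}$, improving both earlier bounds.

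## 1 INTRODUCTION

Regimes in a time series recur, so a forecaster must retain what it has learned about them. Freezing an expert for each region of the condition space achieves this. With finite memory, the designer must then decide how many experts to keep and how precisely to store each. It is also natural to ask whether an entirely different use of the same bits would do better.

Anonymous (2027) makes this question precise. For a condition space of dimension $D$ and experts of $q$ bits, their Theorem 3 and Corollary 1 place the minimax error between constant multiples of $M^{-1/D}$ and $\eta+\lfloor M/q\rfloor^{-1/D}$. Here $\eta$ is the resolution of an assumed codebook. The comparison concerns translations of one known law, and its exponents agree only until $\eta$ dominates. That paper leaves optimality over general Wasserstein-valued maps unresolved.

General maps are harder because a law has infinitely many degrees of freedom. Approximating it by $n$ atoms leaves $n$ locations and $n$ weights to store, and rounding these separately costs logarithmic factors. A lower bound needs exponentially many distinguishable laws that are also close enough for a Lipschitz drift to move between them. We address both points for all convex moment constraints at once.

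Our contributions are:

- **A codebook with one bit per atom** (Theorem 1). Up to an absolute factor in worst-case error, $n$ bits describe a law as well as $n$ freely placed atoms with real weights.
- **Minimax optimality of frozen experts over all Lipschitz maps** (Theorems 2–3). This is the main result. It holds at every budget and on every metric space of conditions. It also shows that the fit and embedding offsets of the earlier certificates are true error floors.
- **The exact order for geodesically convex families** (Theorem 4 and Corollary 1). On the translation class, this gains $d^{1/D}$ in the lower bound and $(\log M)^{1/D}$ in the upper bound.
- **Explicit rates and a tail threshold** (Corollary 2). The exponent changes at the moment $|x|^2\log^{2/d}|x|$.

## 2 RELATED WORK

**Memory in continual learning.** Our information model, nearest-center clamping, and the use of disjoint bumps with state counting follow Anonymous (2027). Xu (2027) proves bit bounds for a different problem, the protection of old regression tasks under rank-constrained updates.

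**Entropy of Lipschitz classes.** Bump packings and the coding of increments go back to Kolmogorov & Tikhomirov (1959). Hong et al. (2026, Lemma B.21) give the entropy order $\varepsilon^{-D}$ for real-valued Lipschitz functions on Ahlfors-regular spaces. The scalar case of Corollary 1 is essentially that result. Theorem 4 extends the method to curved targets of possibly infinite dimension.

**Entropy of Wasserstein space.** For laws on a compact set, Bolley et al. (2007, Theorem A.1) bound the entropy by the covering number of the set times a logarithm. Kloeckner (2012) and Berger & Bochi (2021, Theorem 1.3) identify the corresponding exponent. Combined with clamping, the first of these bounds already gives the upper rate in Corollary 2(a) for bounded support, up to a logarithm. Im & Jeon (2026) obtain sharp local entropy bounds for laws on an interval. Our bounds hold in every dimension, allow unbounded support and arbitrary convex constraints, and need no power-law behavior.

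**Theoretical tools.** See Graf & Luschgy (2000) for quantization, including the classical rate $n^{-1/d}$ under a moment bound. Our common-support step uses the filtering of Lin & Vitter (1992), as applied to fair clustering by Abbasi et al. (2021). The lower bound uses a variant of the radii of Mettu & Plaxton (2003), and their relation to clustering cost found by Bădoiu et al. (2005). Summing local entropies over scales is standard (Yang & Barron, 1999).

## 3 METHOD

Section 3.1 defines the problem. Section 3.2 gives the frozen learner, and Section 3.3 shows that it is optimal. Section 3.4 treats thinner families, including translations. All proofs are in the appendices.

### 3.1 PROBLEM SETUP

Let $(\mathcal C,d_{\mathcal C})$ be a nonempty metric space of conditions, with $k$-center radius

$$r_k:=\inf_{S\subseteq\mathcal C,\ 1\le|S|\le k}\ \sup_{c\in\mathcal C}d_{\mathcal C}(c,S)\in[0,\infty].$$

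**Definition 1 (Convex moment family).** A convex moment family is a nonempty set

$$K=\Big\{\mu\in\mathcal P_2(\mathbb R^d):\int V\,d\mu\le1\ \text{ for all }V\in\mathcal V\Big\},$$

where $\mathcal V$ is any collection of lower semicontinuous convex functions $\mathbb R^d\to(-\infty,\infty]$. It is a *single-constraint family* if $\mathcal V=\{V\}$ with $V\ge0$ and $V(0)=0$.

Examples include bounds on polynomial or exponential moments, support in a closed convex set, sub-Gaussian marginals, a prescribed mean, and any combination of these. The worst-case quantization error of $K$ is

$$\omega_n:=\sup_{\mu\in K}\omega_n(\mu),\qquad \omega_n(\mu)^2:=\inf_{Z\subset\mathbb R^d,\ 1\le|Z|\le n}\int\operatorname{dist}(x,Z)^2\,d\mu(x).$$

We assume $0<\omega_1<\infty$, which says that $K$ is bounded and has more than one element.

For $L>0$, let $\mathcal F_L(K)$ be the class of **all** $L$-Lipschitz maps $f:\mathcal C\to(K,W_2)$. Training at $c$ produces a report $\tilde f(c)$ with $W_2(\tilde f(c),f(c))\le e$. An encoder maps $\tilde f$ to $M$ bits, and a decoder maps those bits and a condition to a law $\hat f(c)$. Both know $\mathcal C$, $K$ and $L$. Define

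$$\mathfrak R_M^{\rm det}:=\inf_{\text{encoder, decoder}}\ \sup_{f,\tilde f}\ \sup_{c\in\mathcal C}W_2(\hat f(c),f(c)).$$

Let $\mathfrak R_M^{\rm rand}\le\mathfrak R_M^{\rm det}$ be the corresponding worst-case expected error when shared randomness is allowed. We write $\mathfrak R_M$ in statements that hold for both. The case $e=0$ is the minimax model of Anonymous (2027).

A *frozen learner* is more restricted. It reads pairs $(c_t,\tilde f(c_t))$ once, in arbitrary order. Its entire state between arrivals consists of fixed slots, each written at most once. Its forecast at a visited condition never changes.

### 3.2 UPPER CERTIFICATES AT FINITE PRECISION

In Theorems 1–3, $K$ is a convex moment family and $C$ denotes an absolute constant.

**Theorem 1 (One bit per atom).** *For every $n\ge1$, there are at most $2^{n-1}$ laws in $K$ such that every member of $K$ is within $C\omega_n$ of one of them.*

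**Theorem 2 (Frozen certificate).** *For all $k,n\ge1$, there are a partition of $\mathcal C$ into at most $k$ cells and a frozen learner with $kn$ bits whose error, throughout every visited cell, is at most*

$$\min\{2\omega_1,\ 2e+2Lr_k+C\omega_n\}.$$

The budget includes every bit that depends on the stream. The partition and codebook are determined by $\mathcal C$, $K$, $L$, $k$ and $n$.

### 3.3 A MINIMAX COMPARISON OVER ALL LIPSCHITZ MAPS

Optimizing Theorem 2 leads to the quantities

$$\Phi_M:=\min\Big\{\omega_1,\ \min_{1\le k\le M}\big(Lr_k+\omega_{\lfloor M/k\rfloor}\big)\Big\},\qquad \bar e:=\min\{e,\omega_1\}.$$

Set $\kappa:=1$ for a single-constraint family and $\kappa:=d^{-3/2}$ otherwise.

**Theorem 3 (Minimax optimality of frozen experts).** *For every metric space $\mathcal C$, every $L>0$, every $e\ge0$ and every integer $M\ge1$, the risks over $\mathcal F_L(K)$ satisfy*

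$$\frac{\kappa}{C}\,(\Phi_M+\bar e)\ \le\ \mathfrak R_M^{\rm rand}\ \le\ \mathfrak R_M^{\rm det}\ \le\ C\,(\Phi_M+\bar e).\tag{1}$$

Thus replay, parameter sharing, rewriting and offline access to all regimes improve on the frozen learner by at most a factor $O(1/\kappa)$. When $\mathcal C$ is a single point, $\Phi_M=\omega_M$. The theorem then says that the entropy numbers of $K$ are equivalent, term by term, to its quantization errors.

The freedom to choose the metric is useful. Hölder drift is covered by replacing $d_{\mathcal C}$ with $d_{\mathcal C}^{\gamma}$ for $0<\gamma\le1$. The coarse condition $W_2(f(c),f(c'))\le A\,d_{\mathcal C}(c,c')+B$ used in the earlier certificate is the $1$-Lipschitz condition for the metric $A\,d_{\mathcal C}+B\mathbf 1_{c\ne c'}$. For infinite $\mathcal C$, that metric has radii $Ar_k+B$. So on this class both $B$ and $e$, capped at $\omega_1$, are error floors up to the constants in (1).

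### 3.4 GEODESICALLY CONVEX FAMILIES

Translations of a fixed law are not closed under mixtures, so they need a separate treatment. From here on we use the entropy assumption of Anonymous (2027).

**Assumption 1 (Power-law conditions).** The diameter $R$ of $\mathcal C$ is positive and finite. There are $D,c_1,c_2>0$ such that the least number $N_{\mathcal C}(r)$ of closed $r$-balls covering $\mathcal C$ satisfies $c_1(R/r)^D\le N_{\mathcal C}(r)\le c_2(R/r)^D$ for $0<r\le R$.

Call $G\subseteq\mathcal P_2(\mathbb R^d)$ *geodesically convex* if any two members are joined by a constant-speed minimizing geodesic in $G$. Let $P(A,\varepsilon)$ be the supremum of the sizes of subsets of $A$ with pairwise distances greater than $\varepsilon$. Define the local entropy

$$h(\varepsilon):=\sup_{\mu\in G}\log_2P\big(G\cap\bar B(\mu,10\varepsilon),\varepsilon\big).$$

**Theorem 4 (Local entropy determines memory).** *Suppose Assumption 1 holds, $e=0$, and $G$ is geodesically convex with diameter at most $2LR$. Let $0<\varepsilon\le LR$ satisfy $0<h(\varepsilon)<\infty$, and put $H:=(LR/\varepsilon)^Dh(\varepsilon)$. There is a constant $C'$, depending only on $c_1,c_2,D$, such that on $\mathcal F_L(G)$:*

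1. *If $M\ge C'H$, a frozen learner with $M$ bits has error at most $10\varepsilon$ at every visited condition, and $\mathfrak R_M^{\rm det}\le10\varepsilon$.*
2. *If $M+1\le H/C'$, then $\mathfrak R_M^{\rm rand}\ge\varepsilon/4$.*

Fix a law $\nu_0\in\mathcal P_2(\mathbb R^d)$ and an anchor $c_0\in\mathcal C$. The anchored translation class $\mathcal T_L^0$ consists of the maps $c\mapsto(\mathrm{id}+\tau(c))_\#\nu_0$, where $\tau:\mathcal C\to\mathbb R^d$ is $L$-Lipschitz and $\tau(c_0)=0$.

**Corollary 1 (Translations at every budget).** *Under Assumption 1 with $e=0$, for all $M,d\ge1$,*

$$\mathfrak R_M(\mathcal T_L^0)\asymp LR\min\{1,(d/M)^{1/D}\},$$

*with constants depending only on $c_1,c_2,D$.*

The earlier lower bound lacks the factor $d^{1/D}$. In the earlier upper bound, the means of the $2^q$ codewords must $\eta$-cover a ball of radius $LR$, so $\eta\ge LR\,2^{-q/d}$. For fixed $d$, that bound is therefore of order at least $(\log M/M)^{1/D}$ for every choice of $q$.

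## 4 EXPLICIT RATES

Theorem 3 reduces the memory problem to a quantization estimate. We carry this out for three tail conditions.

**Corollary 2 (Rates under tail bounds).** *Suppose Assumption 1 holds, $e=0$, and $K=\{\mu:\int V\,d\mu\le1\}$.*

*(a) Let $V=|x|^s$ with $2<s\le\infty$, where $s=\infty$ means support in the unit ball. Then, for $M\ge1$,*

$$\mathfrak R_M\asymp\min\Big\{1,\ M^{-1/d}+\big((LR)^D/M\big)^{1/(D+d)}\Big\}.$$

*The constants depend only on $s,c_1,c_2,D$, and not on $d$.*

*(b) Let $V=|x|^2(1+\ln_+|x|)^\alpha$ with $\alpha>0$. Then, with constants independent of $M\ge2$,*

$$\mathfrak R_M\asymp\begin{cases}M^{-1/(D+d)},&\alpha>2/d,\\ (\log M/M)^{1/(D+d)},&\alpha=2/d,\\ M^{-1/(D+2/\alpha)},&\alpha<2/d.\end{cases}$$

*(c) Let $V=|x|^2$. Then $\mathfrak R_M\asymp1$ for all $M\ge1$, with absolute constants.*

The exponent $1/D$ found for translations therefore fails for general drift. Once regimes may change shape, the forecast dimension adds to the dimension of the conditions. In case (a), with the other parameters fixed, an optimal design keeps on the order of $M^{D/(D+d)}$ experts of $M^{d/(D+d)}$ bits each.

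## 5 LIMITATIONS

We do not know whether the factor $d^{-3/2}$ in (1) can be removed for arbitrary collections of constraints. The numerical constants are large, and we make no claim that the codebooks can be built or searched efficiently. As in the earlier minimax model, the condition space is known and the condition is observed at test time. Errors are worst-case $W_2$ errors, and sample size enters only through $e$. We report no experiments.

## 6 CONCLUSION

For Lipschitz drift under convex moment constraints, the minimax error is determined by two sequences: the covering radii of the conditions and the quantization errors of the laws. Independently stored frozen experts attain it at every budget. For translations, the optimal order is reached by freezing a hierarchy of corrections. A dimension-free lower bound for arbitrary constraints and efficient codebooks remain open.

## REFERENCES

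Mohsen Abbasi, Aditya Bhaskara, and Suresh Venkatasubramanian. Fair clustering via equitable group representations. In *FAccT*, 2021.

Luigi Ambrosio, Nicola Gigli, and Giuseppe Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

Anonymous. The price of not forgetting: A covering-based memory-error analysis for continual time-series forecasting under regime drift. Under review at *ICLR*, 2027.

Mihai Bădoiu, Artur Czumaj, Piotr Indyk, and Christian Sohler. Facility location in sublinear time. In *ICALP*, 2005.

Pierre Berger and Jairo Bochi. On emergence and complexity of ergodic decompositions. *Advances in Mathematics*, 390, 2021.

François Bolley, Arnaud Guillin, and Cédric Villani. Quantitative concentration inequalities for empirical measures on non-compact spaces. *Probability Theory and Related Fields*, 137, 2007.

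Siegfried Graf and Harald Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

Ruiyang Hong, Hrad Ghoukasian, and Anastasis Kratsios. A maximally-stable Lipschitz regression formula from noisy samples on metric spaces with a ReLU-MLP realization on $\mathbb R^d$. *arXiv:2609.03129*, 2026.

Chang Jun Im and Jeong Min Jeon. Sharp local entropy bounds in the Wasserstein space. *arXiv:2611.20685*, 2026.

Benoît Kloeckner. A generalization of Hausdorff dimension applied to Hilbert cubes and Wasserstein spaces. *Journal of Topology and Analysis*, 4, 2012.

A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

Jyh-Han Lin and Jeffrey Scott Vitter. Approximation algorithms for geometric median problems. *Information Processing Letters*, 44, 1992.

Ramgopal R. Mettu and C. Greg Plaxton. The online median problem. *SIAM Journal on Computing*, 32, 2003.

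Pinang Xu. Information required to preserve past learning. *arXiv:2612.50215*, 2027.

Yuhong Yang and Andrew Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

## A BASIC PROPERTIES AND TWO LEMMAS

We use the following properties of a convex moment family $K$.

- **(P1)** $K$ is closed under finite mixtures.
- **(P2)** If $\operatorname{Law}(X)\in K$, then every conditional expectation of $X$ has its law in $K$, by Jensen's inequality. So does $\mathbb EX+T(X-\mathbb EX)$ for any $T\in[0,1]$ independent of $X$, by convexity of each $V$.
- **(P3)** The set $K_0$ of finitely supported members is dense in $K$. This follows from (P2) by conditioning on increasingly fine finite partitions. Since $\omega_n(\cdot)$ is $1$-Lipschitz in $W_2$, the supremum defining $\omega_n$ may be taken over $K_0$.
- **(P4)** $\operatorname{diam}K\le2\omega_1$. Indeed, if $z$ is the mean of $(\mu+\nu)/2$, then $W_2^2(\mu,\delta_z)+W_2^2(\nu,\delta_z)\le2\omega_1^2$ by (P1).

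These properties are unaffected by a change of origin. We also use that $W_2^2$ is jointly convex under mixtures, which follows by mixing couplings.

**Lemma 1 (Filtering).** *Let $\mathcal X\subset\mathbb R^d$ be finite and $g:\mathcal X\to[0,\infty)$. There is $Z\subseteq\mathcal X$ such that $\operatorname{dist}(x,Z)\le g(x)$ for all $x\in\mathcal X$, and $|z-z'|>\max\{g(z),g(z')\}$ for distinct $z,z'\in Z$. In particular, the closed balls $\bar B(z,g(z)/2)$ are disjoint.*

*Proof.* Scan $\mathcal X$ in nondecreasing order of $g$. Keep $x$ if its distance from every point already kept exceeds $g(x)$. □

The next lemma converts a constant factor in the number of atoms into a constant factor in error.

**Lemma 2 (Quantization errors decay at most linearly).** *If $1\le n\le m$, then $\omega_n\le36(m/n)\,\omega_m$. In particular, every $\omega_m$ is positive.*

*Proof.* Let $X\sim\mu\in K_0$ and place the origin at $\mathbb EX$. Let $T$ be independent of $X$ and uniform on $[1/2,1]$. Fix $\beta>\omega_m$. By (P2), there is a set $Y$ of at most $m$ points such that

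$$\int u^2\,d\mu\le\beta^2,\qquad\text{where } u(x)^2:=\mathbb E\operatorname{dist}(Tx,Y)^2.$$

Put $a:=6m/n$. Call $x\in\operatorname{supp}\mu$ *far* if $|x|>2a\,u(x)$. Fix a far point and write $u=u(x)$. This number is positive because $x\ne0$ and $Y$ is finite.

By Markov's inequality, $\operatorname{dist}(Tx,Y)\le2u$ with probability at least $3/4$. For each fixed $y$, the event $|Tx-y|\le2u$ has probability at most $8u/|x|$. Hence at least $3|x|/(32u)$ points $y\in Y$ satisfy $|t_yx-y|\le2u$ for some $t_y\in[1/2,1]$.

For such a point, $|T-t_y|\le au/|x|$ with probability at least $2au/|x|$, since $au/|x|<1/2$. On that event,

$$|y/T-x|\le2(2+a)u\le3au.$$

The expected number of points of $Y/T$ in $\bar B(x,3au)$ is therefore at least $3a/16=9m/(8n)$.

Apply Lemma 1 to the far points with $g=6au$. The resulting balls are disjoint and $|Y/T|\le m$, so $|Z|\le8n/9<n$. Thus $Z\cup\{0\}$ has at most $n$ points. It is within $6a\,u(x)$ of every $x\in\operatorname{supp}\mu$, far or not. Hence $\omega_n(\mu)\le6a\beta$. Let $\beta\downarrow\omega_m$ and use (P3). □

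## B PROOF OF THEOREM 1 (CODEBOOK)

**Step 1 (a common support).** Let $F\subset K_0$ be finite and nonempty, and let $\beta>\omega_n$. We find one set $Z$ with

$$|Z|\le2n,\qquad\int\operatorname{dist}(x,Z)^2\,d\mu\le9\beta^2\quad\text{for all }\mu\in F.\tag{2}$$

Consider the vectors $\big(\int\operatorname{dist}(x,Y)^2d\mu\big)_{\mu\in F}$, where $1\le|Y|\le n$. Their convex hull meets the open set $\{v:v_\mu<\beta^2\text{ for all }\mu\}$. Otherwise, a separating hyperplane would give probability weights $p_\mu$ with $\omega_n(\sum p_\mu\mu)\ge\beta$, contradicting (P1).

So there is a random set $\mathbf Y$ of at most $n$ points such that $u(x)^2:=\mathbb E\operatorname{dist}(x,\mathbf Y)^2$ satisfies $\int u^2d\mu\le\beta^2$ for all $\mu\in F$. Apply Lemma 1 to the union of the supports, with $g=3u$. By Markov's inequality, each of the disjoint balls $\bar B(z,3u(z)/2)$ meets $\mathbf Y$ with probability at least $5/9$. This also holds when $u(z)=0$. Hence $|Z|\le9n/5$, and (2) follows.

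**Step 2 (halving the diameter).** Let $\beta>\omega_n$. We claim that any $A\subseteq K_0$ of diameter at most $28\beta$ splits into at most $2^{25n}$ parts of diameter at most $14\beta$.

Let $F\subseteq A$ be finite, with pairwise distances greater than $7\beta$. Push each member forward by a nearest-point map onto the set $Z$ from (2). Each law moves by at most $3\beta$. The resulting laws $\mu'$ therefore have pairwise distances in $(\beta,34\beta]$.

Their convex hull $Q$, taken in the probability simplex on $Z$, has dimension below $2n$. By joint convexity, its $W_2$ diameter is at most $34\beta$. Put $t:=68^{-2}$. By joint convexity again, the set $(1-t)\mu'+tQ\subseteq Q$ lies within $\sqrt t\cdot34\beta=\beta/2$ of $\mu'$. These sets are therefore disjoint. Comparing volumes in the affine hull of $Q$ gives

$$|F|\le t^{-2n}=68^{4n}\le2^{25n}.$$

A largest such $F$ is a $7\beta$-net of $A$, which proves the claim.

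**Step 3 (summing over scales).** Given $n$, let $m=2^J$ be the largest power of two with $50(m-1)\le n-1$. Then $m\le n\le100m$. For $0\le j\le J$, set $\beta_j:=72\cdot2^{J-j}\omega_m$. Lemma 2 gives $\beta_j>\omega_{2^j}$, and (P4) gives $\operatorname{diam}K_0\le14\beta_0$.

For $j=1,\dots,J$ in turn, apply Step 2 with parameters $(2^j,\beta_j)$ to every current part. This is allowed because $14\beta_{j-1}=28\beta_j$. The final number of parts is at most

$$2^{25(2+4+\dots+2^J)}=2^{50(m-1)}\le2^{n-1}.$$

Each has diameter at most $1008\,\omega_m$, and $\omega_m\le3600\,\omega_n$ by Lemma 2. Choose one law from each part. By (P3), the corresponding finitely many closed balls also cover $K$. □

## C PROOF OF THEOREM 2 (UPPER BOUND)

Choose at most $k$ centers with covering radius at most $r_k+\omega_n/L$, and partition $\mathcal C$ by nearest center with a fixed tie rule. If $r_k=\infty$, use one cell. Give each cell an $n$-bit slot. It can hold a blank symbol or any codeword from Theorem 1, since $2^{n-1}+1\le2^n$.

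When $c_t$ arrives in a blank cell, store a codeword nearest to $\tilde f(c_t)$. Serve that law throughout the cell from then on. It is within $e+C\omega_n$ of $\tilde f(c_t)$, and hence within $2e+C\omega_n$ of $f(c_t)$. For any $c$ in the same cell, $W_2(f(c),f(c_t))\le2Lr_k+2\omega_n$. Adding these bounds gives the second term of the certificate, with a larger $C$. The first term follows from (P4), because all codewords lie in $K$. □

## D PROOF OF THEOREM 3 (MINIMAX COMPARISON)

An offline encoder can feed the frozen learner one condition from each cell. Optimizing Theorem 2 then gives the upper bound in (1).

For the lower bound, call a family of $\rho$-Lipschitz paths $[0,1]\to\mathcal P_2(\mathbb R^d)$ a *$(\rho,\zeta)$-star* if the paths share their starting law and their endpoints are pairwise at least $\zeta$ apart. We call the paths its *arms*. The following is the usual bump argument, with arms in place of translations.

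**Lemma 3 (State counting).** *Suppose a set $G$ of laws contains a $(\rho,\zeta)$-star with $p$ arms, and $z_1,\dots,z_k\in\mathcal C$ are pairwise at least $2\rho/L$ apart. If $p^k\ge2^{M+1}$, then $\mathfrak R_M^{\rm rand}\ge\zeta/4$ on $\mathcal F_L(G)$.*

*Proof.* Assign an arm $\gamma_i$ to each $z_i$. On the open ball $B(z_i,\rho/L)$ put

$$f(c):=\gamma_i\big(1-Ld_{\mathcal C}(c,z_i)/\rho\big).$$

These balls are disjoint. Outside them, let $f$ be the common starting law.

The map is $L$-Lipschitz within each ball. If $c,c'$ lie in different balls $i,j$, passing through the starting law gives

$$W_2(f(c),f(c'))\le2\rho-Ld_{\mathcal C}(c,z_i)-Ld_{\mathcal C}(c',z_j)\le Ld_{\mathcal C}(c,c').$$

If $c$ lies in ball $i$ and $c'$ lies in no ball, the distance is at most $\rho-Ld_{\mathcal C}(c,z_i)\le Ld_{\mathcal C}(c,c')$.

We obtain $p^k$ maps, any two of which differ by at least $\zeta$ at some $z_i$. Use exact reports. For a fixed random seed, each of the $2^M$ states serves at most one map with error below $\zeta/2$. The average error over all maps is therefore at least $\zeta/4$. Average over the seed. □

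To construct a star in $K$, we first find a law with many isolated atoms. An *$(m,\lambda)$-configuration* is a law $\sum_{i=0}^Iw_i\delta_{b_i}\in K$ together with radii $s_1,\dots,s_I>0$ such that, for distinct $i,j\ge1$,

$$|b_i-b_j|\ge\max\{s_i,s_j\},\qquad w_is_i^2\le\lambda,\qquad\sum_{i\ge1}w_is_i^2\ge m\lambda.\tag{3}$$

The atom $b_0$ is unconstrained and may have weight zero.

**Lemma 4 (Isolated atoms).** *If $\omega_{32m}>\varepsilon>0$, there is an $(m,\lambda)$-configuration with $\kappa\varepsilon/128\le\sqrt{m\lambda}\le\varepsilon$.*

*Proof.* By (P3), choose $\mu\in K_0$ with $\omega_{32m}(\mu)>\varepsilon$.

**Step 1 (a single constraint).** Suppose $K$ is a single-constraint family. Apply Lemma 1 on $\operatorname{supp}\mu$ with $g=\varepsilon\sqrt{(1+V)/2}$. Since $\int g^2d\mu\le\varepsilon^2$, the resulting set has more than $32m$ points. Choose $m$ of them, $b_1,\dots,b_m$, and put

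$$s_i:=g(b_i),\qquad w_i:=\frac1{m(1+V(b_i))}.$$

Place the remaining mass at $b_0=0$. The integral of $V$ is at most one, and (3) holds with $\lambda=\varepsilon^2/(2m)$. The remaining steps treat a general family.

**Step 2 (a local length scale).** Put $\Lambda:=\varepsilon^2/(128m)$. Let $r(x)>0$ be the unique solution of

$$\int\big(r(x)-|x-y|\big)_+^2\,d\mu(y)=\Lambda.\tag{4}$$

The triangle inequality gives $r(x')\le r(x)+|x-x'|$, so $r$ is $1$-Lipschitz. Let $E:=\int r^2d\mu$.

Apply Lemma 1 on $\operatorname{supp}\mu$ with $g=2r$. Then $\int\operatorname{dist}(x,Z)^2d\mu\le4E$. The balls $\bar B(z,r(z))$ are disjoint, and $(r(z)-|z-y|)_+\le r(y)$. Summing (4) over $Z$ therefore gives $\Lambda|Z|\le E$.

If $|Z|\le32m$, then $4E>\varepsilon^2$ by the choice of $\mu$. Otherwise $E>32m\Lambda$. In both cases,

$$E\ge32m\Lambda.$$

**Step 3 (separated pieces).** For $j\in\mathbb Z$, let $U_j:=\{x\in\operatorname{supp}\mu:2^j\le r(x)<2^{j+1}\}$. Then $\sum_j4^j\mu(U_j)\ge E/4$. Keep either the even or the odd indices, whichever carry at least half of this sum.

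For each kept $j$, take a grid of cubes with side $\ell_j:=2^{j-3}/\sqrt d$. Shrink every cube about its center by the factor $1-1/(2d)$. Under a uniformly random shift of the grid, a given point lies in a shrunken cube with probability $(1-1/(2d))^d\ge1/2$. Fix a shift for which the shrunken cubes hold at least half the mass of $U_j$.

Call the nonempty intersections of $U_j$ with these cubes *pieces*. Let piece $i\ge1$ have mass $w_i$, barycenter $b_i$ and level $j(i)$. Collapse each piece to its barycenter, and collapse all remaining mass to its barycenter $b_0$. The resulting law is in $K$ by (P2), and

$$\sum_{i\ge1}w_i4^{j(i)}\ge E/16\ge2m\Lambda.$$

A piece of level $j$ has diameter at most $2^{j-3}$. Applying (4) at one of its points gives $w_i(7/8)^24^{j}\le\Lambda$. Hence $w_i4^{j(i)}\le2\Lambda$.

Set $s_i:=2^{j(i)-4}d^{-3/2}$. Barycenters of the same level lie in distinct shrunken cubes, so they are at least $\ell_j/(2d)=s_i$ apart. For kept levels $j'\ge j+2$, the sets $U_j$ and $U_{j'}$ are at least $2^{j'-1}$ apart, because $r$ is $1$-Lipschitz. The corresponding barycenters are then at least $2^{j'-1}-2\cdot2^{j'-3}=2^{j'-2}$ apart, which exceeds both radii.

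Thus (3) holds with $\lambda=\Lambda/(128d^3)$, and $\sqrt{m\lambda}=d^{-3/2}\varepsilon/128$. □

We now move the atoms independently while staying in $K$.

**Lemma 5 (Stars).** *If $n\ge1$ and $0<\varepsilon\le\omega_n$, then $K$ contains a $(\rho,\rho/4)$-star with $2^{4n}$ arms, where $\kappa\varepsilon/C\le\rho\le\varepsilon/2$.*

*Proof.* Put $N:=32n$ and $m:=2N+2\le66n$. Lemma 2 gives $\omega_{32m}\ge\omega_n/76032>10^{-5}\varepsilon$. Take the $(m,\lambda)$-configuration supplied by Lemma 4 for $10^{-5}\varepsilon$, and move the origin to its mean.

**Step 1 (grouping).** The open balls $B(b_i,s_i/2)$, $i\ge1$, are disjoint. Exclude the at most two indices whose ball contains $0$ or $b_0$. The other terms $w_is_i^2$ sum to at least $2N\lambda$, and each is at most $\lambda$. We can therefore greedily form disjoint groups $I_1,\dots,I_N$ of these indices with

$$\lambda\le\sum_{i\in I_\ell}w_is_i^2\le2\lambda.$$

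Call their members *active*. For active $i$, put $v_i:=s_ib_i/(16|b_i|)$. For $\sigma\in[0,1]^N$, define

$$y_i(\sigma):=\begin{cases}b_i/2-\sigma_\ell v_i,&i\in I_\ell,\\ b_i/2,&i\text{ inactive}.\end{cases}$$

Let $\nu_\sigma:=\sum_{i\ge0}w_i\delta_{y_i(\sigma)}$, and let $\mu_\sigma$ be $\nu_\sigma$ translated to have mean zero.

**Step 2 (membership in $K$).** Active indices have $|b_i|\ge s_i/2$. So for every $i$ we can write $y_i(\sigma)=t_ib_i$ with $t_i\in[3/8,1/2]$. Put $\bar t:=\sum_iw_it_i$ and

$$\Pi_{ij}:=t_i\mathbf 1_{i=j}+(1-t_i-t_j+\bar t)\,w_j.$$

The entries are nonnegative, each row sums to one, and $w_i\Pi_{ij}$ is symmetric. A random pair $(\mathbf i,\mathbf j)$ with law $w_i\Pi_{ij}$ therefore has both marginals equal to $w$. Since $\sum_jw_jb_j=0$,

$$\mathbb E[b_{\mathbf j}\mid\mathbf i=i]=t_ib_i-\sum_jw_jt_jb_j.$$

This conditional expectation has law $\mu_\sigma$. Hence $\mu_\sigma\in K$ by (P2).

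**Step 3 (exact distances).** For active $i$ and any $j\ne i$, we have $|b_i-b_j|\ge s_i/2$ and $|y_j(\sigma')-b_j/2|\le|b_i-b_j|/16$. Thus

$$|y_i(\sigma)-y_j(\sigma')|\ge\frac7{16}|b_i-b_j|-\frac{s_i}{16}\ge\frac{s_i}{16}\ge|y_i(\sigma)-y_i(\sigma')|.$$

Inactive atoms do not move. Matching equal indices therefore sends every atom of $\nu_\sigma$ to a nearest atom of $\nu_{\sigma'}$, so this coupling is optimal. Centering subtracts the squared difference of the means from $W_2^2$. With $a_\ell:=\sum_{i\in I_\ell}w_i|v_i|^2$ and $p_\ell:=\sum_{i\in I_\ell}w_iv_i$, we obtain

$$W_2^2(\mu_\sigma,\mu_{\sigma'})=\sum_\ell(\sigma_\ell-\sigma'_\ell)^2a_\ell-\Big|\sum_\ell(\sigma_\ell-\sigma'_\ell)p_\ell\Big|^2.\tag{5}$$

Put $\theta:=\lambda/256$, so that $\theta\le a_\ell\le2\theta$. Cauchy–Schwarz gives $|p_\ell|^2\le a_\ell\sum_{i\in I_\ell}w_i$. Hence $\sum_\ell|p_\ell|^2\le2\theta$.

**Step 4 (choosing the arms).** For $\sigma$ uniform on $\{0,1\}^N$, the vector $\sum_\ell\sigma_\ell p_\ell$ has total variance at most $\theta/2$. For at least half of all words, it is therefore within $\sqrt\theta$ of its mean. For any two such words, the subtracted term in (5) is at most $4\theta$.

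By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most $2^N\exp(-N/8)$ words. Greedy selection among the words above gives at least $\tfrac12\exp(4n)\ge2^{4n}$ words at pairwise Hamming distance greater than $N/4$. For any two of them, (5) is at least $(N/4-4)\theta\ge N\theta/8$.

For each selected word take the arm $t\mapsto\mu_{t\sigma}$. By (5), it is $\rho$-Lipschitz with $\rho:=\sqrt{2N\theta}$. The endpoints are at least $\rho/4$ apart. Finally, $\sqrt{m\lambda}/17\le\rho\le\sqrt{m\lambda}/16$, and Lemma 4 gives the stated range for $\rho$. □

**The memory term.** Put $\varepsilon:=\Phi_M/2>0$. Let $k$ be the largest integer in $\{1,\dots,M\}$ for which $\mathcal C$ contains $k$ points at pairwise distances greater than $\varepsilon/L$. Put $n:=\lfloor M/k\rfloor$.

If $k=M$, then $\omega_n=\omega_1\ge\varepsilon$. If $k<M$, the $k$ points form an $(\varepsilon/L)$-net, so $Lr_k\le\varepsilon$. Since $Lr_k+\omega_n\ge2\varepsilon$, we again have $\omega_n\ge\varepsilon$.

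Lemma 5 now supplies a star with $2\rho\le\varepsilon$. Also $4nk\ge2M\ge M+1$. Lemma 3 gives

$$\mathfrak R_M^{\rm rand}\ge\rho/16\ge\kappa\Phi_M/(32C).$$

**The fit term.** Choose $X$ with law in $K$, mean $b$, and $(\mathbb E|X-b|^2)^{1/2}\ge\omega_1/2$. By (P2), $K$ contains $\delta_b$ and a law $\operatorname{Law}(b+t(X-b))$ at distance exactly $\bar e/2$ from it. Both corresponding constant maps admit the constant report $\delta_b$. On one of them the expected error is at least $\bar e/4$.

Averaging the two lower bounds proves (1). □

## E PROOFS OF THEOREM 4 AND COROLLARY 1 (GEODESICALLY CONVEX FAMILIES)

**Step 1 (monotone local entropy).** Ambrosio et al. (2008, Theorem 7.3.2) show that every constant-speed geodesic $\gamma$ in $\mathcal P_2(\mathbb R^d)$ and every law $\nu$ in that space satisfy

$$W_2^2(\gamma_t,\nu)\ge(1-t)W_2^2(\gamma_0,\nu)+tW_2^2(\gamma_1,\nu)-t(1-t)W_2^2(\gamma_0,\gamma_1).$$

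Let $\gamma,\gamma'$ share their starting point. Let their lengths be $a,b$, and let their endpoints be at distance $\ell$. Two applications give

$$W_2^2(\gamma_t,\gamma_t')\ge(1-t)t^2b^2+t\big[(1-t)a^2+t\ell^2-t(1-t)b^2\big]-t(1-t)a^2=t^2\ell^2.$$

Now let $\varepsilon'\ge\varepsilon$. Contract a packing of $G\cap\bar B(\mu,10\varepsilon')$ toward $\mu$ along geodesics in $G$, with $t=\varepsilon/\varepsilon'$. The inequality shows that $h(\varepsilon')\le h(\varepsilon)$.

**Step 2 (a frozen hierarchy).** Put $\varepsilon_j:=LR2^{-j}$, and choose $J\ge0$ with $\varepsilon\le\varepsilon_J<2\varepsilon$. For $1\le j\le J$, fix an $R2^{-j}$-net of $\mathcal C$ with at most $c_22^{jD}$ points. These are the nodes of level $j$. Level zero is a single root.

Route a condition to a nearest node of level $J$, that node to a nearest node of level $J-1$, and so on up to the root, with fixed tie rules. Two conditions routed through the same node of level $j$ are at most $4R2^{-j}$ apart.

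We maintain the following invariant: a written node of level $j$ holds a law in $G$ within $5\varepsilon_j$ of $f(c)$, for every $c$ routed through it. Any fixed member of $G$ serves at the root.

When $c$ arrives, process the blank nodes on its route from coarse to fine. At level $j$, the parent's law $\mu$ is within $5\varepsilon_{j-1}=10\varepsilon_j$ of $f(c)$. By Step 1, $G\cap\bar B(\mu,10\varepsilon_j)$ has an $\varepsilon_j$-net of size at most $2^{h(\varepsilon)}$. Fix such a net in advance for each $\mu$ and $j$, and store the index of a member within $\varepsilon_j$ of $f(c)$. The invariant holds because $f$ varies by at most $4\varepsilon_j$ over the conditions routed through the node.

Since $h(\varepsilon)\ge1$, each slot, including its blank symbol, needs at most $3h(\varepsilon)$ bits. The total is at most $3c_2h(\varepsilon)\sum_{j=1}^J2^{jD}\le C'H$. Serving the law at level $J$ gives error at most $10\varepsilon$. An offline encoder feeds the learner one condition from each nonempty finest cell. This proves part 1.

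**Step 3 (lower bound).** Geodesics from a center attaining $h(\varepsilon)$ form a $(10\varepsilon,\varepsilon)$-star with $2^{h(\varepsilon)}$ arms. A largest subset of $\mathcal C$ with pairwise distances greater than $20\varepsilon/L$ is a net at that radius, so its size satisfies

$$k\ge c_1\big(LR/(20\varepsilon)\big)^D.\tag{6}$$

This also holds if $20\varepsilon>LR$, because Assumption 1 forces $c_1\le1$. Lemma 3 applies whenever $kh(\varepsilon)\ge M+1$, which proves part 2. □

*Proof of Corollary 1.* The $W_2$ distance between two translates of $\nu_0$ is the Euclidean distance between the shifts. Let $G$ consist of the translates by vectors of norm at most $LR$. Then $G$ is geodesically convex and $\mathcal T_L^0\subseteq\mathcal F_L(G)$. For $\varepsilon\le LR$, volume comparison gives $1\le h(\varepsilon)\le d\log_221$. Theorem 4 gives the upper bound when $M/d$ exceeds a constant. Otherwise the constant forecast $\nu_0$, whose error is at most $LR$, suffices.

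For the lower bound, let $\varepsilon:=aLR\min\{1,(d/M)^{1/D}\}$. Choose $a=a(c_1,D)>0$ small enough that (6) gives $k\ge2\max\{1,M/d\}$. Discard the at most one point whose open $(10\varepsilon/L)$-ball contains $c_0$. At least $M/d$ points remain.

A Euclidean ball of radius $10\varepsilon$ contains $10^d$ points that are $\varepsilon$-separated. Straight translations from $\nu_0$ therefore give a $(10\varepsilon,\varepsilon)$-star with $10^d$ arms. The maps built in Lemma 3 belong to $\mathcal T_L^0$, and there are at least $10^M\ge2^{M+1}$ of them. The risk is at least $\varepsilon/4$. □

## F PROOF OF COROLLARY 2 (EXPLICIT RATES)

Each family is a single-constraint family with $V(x)=|x|^2\psi(|x|)^2$, where $\psi$ is nondecreasing and $\psi(1)=1$. For $s=\infty$, take $\psi=1$ on $[0,1]$ and $\psi=\infty$ beyond. Put $\psi_j:=\psi(2^j)$ and

$$S(\varepsilon):=\sum_{j\ge0:\ \varepsilon\psi_j\le1}(\varepsilon\psi_j)^{-d},\qquad0<\varepsilon\le1.$$

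Since $|x|^2\le1+V(x)$, we always have $\omega_1\le\sqrt2$.

**Step 1 (if $n\ge5^dS(\varepsilon)$, then $\omega_n\le\sqrt2\,\varepsilon$).** For each index $j$ in the sum, take an $(\varepsilon\psi_j2^j)$-net of $\bar B(0,2^{j+1})$ that contains $0$. By volume comparison, $(5/(\varepsilon\psi_j))^d$ points suffice. Let $Z$ be the union of these nets.

If $2^j\le|x|<2^{j+1}$ with $j\ge0$, then $\operatorname{dist}(x,Z)\le\varepsilon\sqrt{V(x)}$. To see this, use the $j$th net when $\varepsilon\psi_j\le1$, and the origin otherwise. If $|x|<1$, then $\operatorname{dist}(x,Z)\le\varepsilon$. Integrating $\operatorname{dist}(x,Z)^2\le\varepsilon^2(1+V(x))$ proves the claim.

**Step 2 (if $2n\le S(\varepsilon)$, then $\omega_n\ge\varepsilon/23$).** For each index $j$ in the sum, take a ball of radius $2^{j-3}$ whose center has norm $3\cdot2^{j-2}$. It contains at least $(\varepsilon\psi_j)^{-d}$ points that are $\varepsilon\psi_j2^{j-3}$-separated. The open balls of radius $\varepsilon\psi_j2^{j-4}$ around them lie in the shell $2^{j-1}<|x|<2^j$. All these balls, over all $j$, are disjoint.

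Choose $2n$ of the points. Give a point of level $j$ the mass $1/(2n4^j\psi_j^2)$, and put the remaining mass at the origin. This law belongs to $K$. Any $n$ centers miss at least $n$ of the balls, and each missed ball contributes at least $\varepsilon^2/(512n)$ to the squared error. This proves the claim.

**Step 3 (balancing).** Assumption 1 gives $r_k\asymp Rk^{-1/D}$. By Theorem 3, it remains to evaluate $\Phi_M$.

In case (a), $\varepsilon^{-d}\le S(\varepsilon)\le C_s\varepsilon^{-d}$ with $C_s=(1-2^{1-s/2})^{-1}$. Steps 1–2 and $\omega_1\le\sqrt2$ give $\omega_n\asymp n^{-1/d}$, uniformly in $d$. We must therefore minimize

$$LRk^{-1/D}+(k/M)^{1/d}\qquad\text{over }1\le k\le M.$$

Its two terms both equal $\varepsilon_*:=((LR)^D/M)^{1/(D+d)}$ at the real number $k_*:=(LR/\varepsilon_*)^D$. The sum is always at least $\max\{\varepsilon_*,M^{-1/d}\}$. If $k_*<1$, the choice $k=1$ gives at most $\varepsilon_*+M^{-1/d}$. If $1\le k_*\le M$, the choice $k=\lceil k_*\rceil$ gives at most $3\varepsilon_*$. If $k_*>M$, then $\varepsilon_*>1$ and $\Phi_M\asymp\omega_1\asymp1$. This proves (a).

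In case (b), $\psi_j=(1+j\ln2)^{\alpha/2}$, and the sum has on the order of $\varepsilon^{-2/\alpha}$ terms. Hence

$$S(\varepsilon)\asymp\begin{cases}\varepsilon^{-d},&\alpha>2/d,\\ \varepsilon^{-d}\log(2/\varepsilon),&\alpha=2/d,\\ \varepsilon^{-2/\alpha},&\alpha<2/d.\end{cases}$$

In each regime, rescaling $\varepsilon$ by a constant changes $S$ by at most a constant factor. So $k\asymp\varepsilon^{-D}$ centers and $n\asymp S(\varepsilon)$ atoms are necessary and sufficient for $Lr_k+\omega_n\lesssim\varepsilon$. Solving $M\asymp\varepsilon^{-D}S(\varepsilon)$ gives (b).

In case (c), $S(1)=\infty$, so $1/23\le\omega_n\le\sqrt2$ for every $n$. Thus $\Phi_M\asymp1$. □
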